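# Two at a Time: The Capacity of Token-Level Teacher Routing in On-Policy Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level routing lets on-policy distillation (OPD) consult a different teacher at every prefix. We ask how many teachers' skills this can put into one response. We consider $C$ independent tasks, each with an optimal KL-regularized teacher, and allow the router any information about the instance. If token advantages are bounded by $\delta$ wherever several teachers are active, routing is worth exactly $n_\delta\in(1,2)$ teachers in the worst case. That is, the best achievable joint success probability is the student's, with the $n_\delta$ hardest tasks removed, up to a subpolynomial factor. We determine $n_\delta$, which tends to $2$ as $\delta\to0$ and does not depend on $C$. Two skills can therefore share the same tokens, while a third teacher can be worthless. For small $\delta$, any number of non-conflicting skills can be combined if no three meet at a token, by routing to the teacher *farthest* from the initial student in Hellinger distance. Finally, logit extrapolation removes the barrier, at a total weight that tends to $C/2$.

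## 1 Introduction

A common way to post-train a language model is to train several specialists from one checkpoint with reinforcement learning (RL), and then distill them back into that checkpoint. OPD does this with teacher feedback on the student's own rollouts (Agarwal et al., 2024). The teacher can be chosen once per prompt (Ma et al., 2026) or at every token (Yin et al., 2026; Sun et al., 2026; Wei et al., 2026).

Wei et al. (2026) test token-level routing on prompts that request both a math solution and a Triton kernel. A response counts only if both parts are correct. They define their router for $C$ teachers, use $C=2$ throughout, and analyze its optimization at a single prefix. Their experiment raises a question about whole responses: *how many teachers can a router combine?*

In this paper, we answer the question in a setting that favors routing. Each teacher is optimal for its task from every prefix, the tasks do not interfere, and the student can represent any policy. Tasks in separate sections are then easy to combine. When tasks depend on the same tokens, however, the teachers must share one unit of routing weight. It turns out that each skill needs about half of that unit.

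Our contributions are the following.

- We determine the minimax exponent of joint success for every number of teachers, profile of task difficulties, and advantage bound (Theorem 1). The upper bound covers every routing score and temperature.
- We give a guarantee, independent of response length, for the Hellinger score of Wei et al. with its sign reversed and the student frozen at initialization (Theorem 2). This result does not need independence.
- We show that logit-space routing with total weight $\Lambda$ is worth about $2\Lambda$ teachers when advantages are small (Theorem 3).

Appendix A compares these results with earlier work.

## 2 Preliminaries

### 2.1 Students, Tasks, and Teachers

Fix a prompt, a finite vocabulary $\mathcal V$, a response length $H$, and an initial student $\pi_0$ with full support. There are $C\ge2$ rewards $R_i:\mathcal V^H\to\{0,1\}$. For a set of tasks $A$, define

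$$J_A(\pi):=\Pr_{y\sim\pi}[R_i(y)=1\text{ for all }i\in A],\qquad J:=J_{\{1,\dots,C\}}.$$

Let $p_i:=J_{\{i\}}(\pi_0)$, ordered so that $0<p_1\le\dots\le p_C<1$.

Teacher $i$ is the optimum of RL on $R_i$ with KL coefficient $\beta>0$, namely $\pi_i(y)\propto\pi_0(y)e^{R_i(y)/\beta}$. Put $b:=e^{-1/\beta}$. Summing over the continuations of a prefix $s$ gives

$$X_i(v):=\frac{\pi_i(v\mid s)}{\pi_0(v\mid s)}=\frac{h_i(sv)}{h_i(s)},\qquad h_i(s):=b+(1-b)\Pr_{\pi_0}[R_i=1\mid s].\tag{1}$$

Thus $\log X_i$ is teacher $i$'s OPD advantage at initialization. Unless subscripted, expectations at a prefix are over $v\sim\pi_0(\cdot\mid s)$, so $\mathbb E X_i=1$.

Teacher $i$ is *active* at $s$ if $X_i\not\equiv1$. A prefix is *contested* if at least two teachers are active.

**Assumption 1 (Independent tasks).** At every prefix, $X_1,\dots,X_C$ are independent under $\pi_0(\cdot\mid s)$.

**Assumption 2 (Bounded advantages).** For some $\delta>0$, at every contested prefix, $|\log X_i(v)|\le\delta$ for all $i$ and $v$.

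Under Assumption 1, products of conditional success probabilities are martingales. The rewards are therefore independent under $\pi_0$.

### 2.2 Counting Teachers

Let $[x]:=\min\{1,\max\{0,x\}\}$. For real $n\ge0$, define

$$P_n(p):=\prod_{k=1}^C p_k^{[k-n]}.$$

This is the student's joint success probability with the $n$ hardest tasks removed. For example, $P_0=p_1\cdots p_C$ and $P_{3/2}=\sqrt{p_2}\,p_3\cdots p_C$. We define $P_n(p_A)$ in the same way, after sorting the entries indexed by $A$.

As $\beta\to0$, the best single teacher attains $P_1(p)$. In this sense, prompt-level routing is worth one teacher.

## 3 Token-Level Routing Schemes

**Routed policies.** Following Yin et al. (2026) and Wei et al. (2026), a routed policy has the form

$$\pi_w(\cdot\mid s)=\sum_iw_i(s)\pi_i(\cdot\mid s),$$

where $w(s)$ is any probability vector. This includes section, entropy, Hellinger, and feature routing, both hard and soft.

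These policies are the possible endpoints of routed OPD for a tabular softmax student $\pi$. With the prefix and target held fixed, the logit gradient of the reverse KL is

$$\pi(v\mid s)\Big(\log\frac{\pi(v\mid s)}{\pi_w(v\mid s)}-\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi_w(\cdot\mid s)\big)\Big).$$

It vanishes only when the student equals its target. Hence every stationary student is a routed policy, even if the scores depend on the current student. Conversely, for fixed weights, $\pi_w$ is the unique student with zero loss.

**Farthest-teacher routing.** At each prefix, this scheme follows the teacher with the largest Hellinger distance from $\pi_0(\cdot\mid s)$. Ties are broken arbitrarily.

**Logit-space routing.** For $\Lambda\ge1$, a policy of total weight $\Lambda$ has the form

$$\pi(v\mid s)\propto\pi_0(v\mid s)\prod_iX_i(v)^{\lambda_i(s)},\qquad \lambda_i(s)\ge0,\quad\sum_i\lambda_i(s)\le\Lambda.\tag{2}$$

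Averaging the teachers' token-level reverse KL losses gives a target with $\Lambda=1$. Larger values correspond to reward extrapolation (Yang et al., 2026).

## 4 Theoretical Analysis of Routing Capacity

### 4.1 Why a Skill Costs Half a Teacher

We start with a heuristic calculation. Suppose teacher $i$ receives weight $w_i$ and $X_i$ is close to one. Under independence, the expected change in $\log h_i$ over one token is

$$\mathbb E\big[(1-w_i+w_iX_i)\log X_i\big]\approx\big(w_i-\tfrac12\big)\operatorname{Var}(X_i).$$

Failure sends $\log h_i$ down to $-1/\beta$, while success raises it only to $0$. For small $\beta$, zero drift is thus enough to make failure rare. This suggests that a router can sustain two skills.

The calculation does not rule out a third. An adaptive router might finish the tasks one after another, or rescue whichever is in danger. The main difficulty is to defeat all such strategies with one instance.

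### 4.2 The Exact Capacity

Let $\alpha_\delta\in(0,1)$ be the unique solution of

$$\frac{\alpha\delta}{1-e^{-\alpha\delta}}=\delta\coth(\delta/2)-1.\tag{3}$$

Define

$$n_\delta:=2-\alpha_\delta,\qquad K:=\exp\Big((7+4\delta)\,C\sqrt{1+\log(1/p_2)}\Big).$$

Then $P_{n_\delta}(p)=p_2^{\alpha_\delta}p_3\cdots p_C$. For fixed $C$ and $\delta$, we have $K=p_2^{-o(1)}$ as $p_2\to0$.

**Theorem 1 (Capacity of token-level routing).**

(a) Every instance satisfying Assumptions 1 and 2 has a routed policy with

$$J(\pi_w)\ge P_{n_\delta}(p)-\beta\log(1/p_1)-e^{-\alpha_\delta/\beta}.$$

(b) For all $C,\delta,p$, and all $\beta$ with $e^{-1/\beta}\le p_1$, there is an instance satisfying both assumptions in which

$$J_A(\pi_w)\le K\,P_{n_\delta}(p_A)$$

for every routed policy and every set of tasks $A$.

The error terms in (a) vanish as $\beta\to0$, so the two bounds have the same exponent. From (3), $n_\delta=2-\delta/3+o(\delta)$ as $\delta\to0$, and $n_\delta=1+1/\delta+o(1/\delta)$ as $\delta\to\infty$.

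| $\delta$ | 0.1 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| $n_\delta$ | 1.97 | 1.69 | 1.47 | 1.20 | 1.10 |

**Proof sketch.** We compute a weight $d(\theta)$ that makes $h_i^\theta$ a submartingale, with $\log h_i$ in place of $h_i^0$. Equation (3) says that $d(0)+d(\alpha_\delta)=1$. Giving these constant weights to the teachers of the two hardest tasks at contested prefixes proves (a).

For (b), the tasks are independent Markov chains that move faster as they approach failure. We build a potential for which every endangered task offers the router the same marginal benefit. Reallocating weight then gains nothing, and concavity of $d$ shows that the total demand exceeds one. Appendices B.1 and C contain the proofs.

**Corollary 1 (Three tasks are out of reach).** Fix $C\ge3$ and $\delta>0$. Let all $p_i=p$, let $e^{-1/\beta}\le p^2$, and let $p\to0$. In the instance of Theorem 1(b), each teacher solves its own task with probability at least $1-p$, and some policy solves all tasks with probability at least $1-Cp$. Yet every routed policy solves three or more tasks with probability at most $p^{1+\alpha_\delta-o(1)}$.

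*Proof.* Teacher $i$ succeeds with probability $p/(b+(1-b)p)\ge1-p$. By independence, the policy proportional to $\pi_0e^{\sum_iR_i/\beta}$ has this same success probability on every task. The last claim is a union bound over triples in Theorem 1(b). ∎

### 4.3 Farthest-Teacher Routing

The obstruction needs three teachers at the same token. Without that, a simple hard router can use arbitrarily many teachers.

**Theorem 2 (Any number of skills, two per token).** Suppose Assumption 2 holds with $\delta\le1/10$. Suppose also that at most two teachers are active at each prefix, and that $\operatorname{Cov}(X_i,X_j)\ge0$ for each active pair. Then farthest-teacher routing satisfies

$$J(\pi_w)\ge(p_1\cdots p_C)^{9\delta}-e^{-9\delta/\beta}.$$

By (1), the covariance condition says that drawing one token from teacher $i$ does not lower the student's expected success on task $j$. The router needs neither the rewards nor the $p_i$. Theorem 1(b) shows that an exponent of order $\delta$ is unavoidable, and that "two" cannot be replaced by "three".

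**Proof sketch.** Following teacher $i$ raises $\log h_i$ by about $\operatorname{Var}(X_i)/2$ in expectation, and lowers $\log h_j$ by at most about $\operatorname{Var}(X_j)/2$. Choosing the farther teacher makes the gain cover the loss, up to a relative error $O(\delta)$. Convexity of the exponential absorbs this error, so $\prod_ih_i^{9\delta}$ is a submartingale. Appendix B.2 gives the details.

### 4.4 Raising the Capacity by Extrapolation

**Theorem 3 (Capacity in logit space, abridged).** Under Assumptions 1 and 2, policies of total weight $\Lambda$ are worth between $(1+e^{-\delta})\Lambda$ and $2(1+\delta)\Lambda$ teachers, in the sense of Theorem 1.

In particular, $\Lambda\ge C/(1+e^{-\delta})$ suffices for joint success tending to one as $\beta\to0$. If $\Lambda<C/(2+2\delta)$, joint success can be polynomially small in a common task probability $p$. The threshold tends to $C/2$, half the weight used by simply adding all the advantages.

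**Proof sketch.** A logit weight of $(1-\theta)/(1+e^{-\delta})$ makes $h_i^\theta$ a submartingale. Conversely, on our hard instance, total logit weight $\Lambda$ does no more than routing weight $(1+\delta)\Lambda$. Appendix D has the full statement and proof.

## 5 Interpreting Existing Routing Schemes

**Nearest and farthest teachers.** Suppose some teacher is inactive at each prefix. This is automatic in Theorem 2 when $C\ge3$. The hard Hellinger router of Wei et al. then selects a teacher equal to $\pi_0$ everywhere, so the student never moves. Its joint success stays at $p_1\cdots p_C$, whereas the reversed score has the guarantee of Theorem 2. Their math–Triton results do not contradict this, because their kernel teacher is not a fine-tune of the student.

**Token-level and sequence-level averaging.** Di et al. (2026) show that averaging sequence-level reverse KL losses targets the geometric mean of the teachers' response distributions. Here that mean is proportional to $\pi_0e^{\sum_iR_i/(C\beta)}$, and it solves all tasks as $\beta\to0$. Averaging token-level losses at fixed prefixes instead gives (2) with $\Lambda=1$. Dropping the future terms of the OPD gradient can therefore reduce the capacity from $C$ to about two.

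## 6 Conclusion

In the worst case, prompt-level routing is worth one teacher and token-level routing is worth $n_\delta<2$. A better score cannot remove this barrier, but more total weight can. Our analysis concerns target policies and exact KL-regularized teachers. A neural student may generalize beyond its target, and our hard instances use very long responses. It remains open to find the capacity at a fixed response length and the optimal factor $K$. A natural experiment would compare prompts with two and with three constraints acting on the same tokens.

## A Related Work

**Token-level teacher selection.** The routing framework comes from Yin et al. (2026). The Hellinger score and the joint success criterion follow Wei et al. (2026). Sun et al. (2026) already favor teachers with large calibrated displacement from a shared reference, and identify that displacement with a local utility contrast. Xu et al. (2026) also use reference-relative scores. The idea of preferring a distant teacher is thus not new. Theorem 2 adds a guarantee on the complete response.

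**Guarantees and limits for routing.** Policy improvement and mixture-of-agents decoding bound the value of a policy assembled from given experts (Barreto et al., 2017; Chakraborty et al., 2025). The closest negative result is that of Xiong et al. (2026). They show that optimal values observed along optimal trajectories need not identify a good router, even when one exists. Their positive bound assumes that some expert is nearly optimal at every prefix, and its error grows linearly with length. Our obstruction holds with full information, and it is matched by a guarantee with no dependence on length. We know of no earlier capacity result of this kind.

**Products of policies.** Haarnoja et al. (2018), Hunt et al. (2019), and Shi et al. (2024) compose regularized policies by multiplication. Hunt et al. and Di et al. (2026) describe the future-dependent correction between local and global geometric means. Di et al. also use bounded log-ratios, as in Assumption 2. Theorem 3 quantifies how much weight is needed without that correction.

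**Conditioned and controlled processes.** Equation (1) is a Doob transform; see Perkowski and Ruf (2012). The constant $1/2$ has a classical analogue. Brownian motion conditioned to avoid zero is a Bessel process of dimension three, and halving its drift gives the critical dimension two. Sharing a drift among particles is the subject of Aldous's "Up the River" problem (Tang and Tsai, 2018). There the dynamics are fixed and the goal is to maximize the number of survivors. The scalar optimization in our potential resembles the optimized certainty equivalent of Ben-Tal and Teboulle (2007).

## B Proofs of the Routing Guarantees

Throughout the appendices, write $\gamma:=e^{-\delta}$, $c:=1-\gamma$, and $f(t):=t/(1-e^{-t})$, with $f(0)=1$. For $\theta\in[0,1]$, define the *demand*

$$d(\theta):=\int_\theta^1f'(\delta t)\,dt=\frac1c-\frac{\theta}{1-\gamma^\theta},\tag{4}$$

where the last expression is read as a limit at $\theta=0$. Its elementary properties are collected in Appendix B.3. All our guarantees use the following lemma.

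**Lemma 1 (From tokens to responses).** Let $\theta\in[0,1]^C$ and $Z:=\{i:\theta_i=0\}$. Let $\theta_{\min}$ be the least positive entry, or $\infty$ if there is none. Suppose that at every prefix,

$$\mathbb E_\pi\prod_iX_i^{\theta_i}\ge1,\qquad\mathbb E_\pi\log X_i\ge0\quad(i\in Z).\tag{5}$$

Then

$$J(\pi)\ge\prod_ip_i^{\theta_i}-\beta\sum_{i\in Z}\log(1/p_i)-e^{-\theta_{\min}/\beta}.$$

At an uncontested prefix, (5) holds if $\pi$ follows the active teacher, or any teacher if none is active.

*Proof.* Initially $h_i\ge p_i$. On a complete response, $h_i=1$ if $R_i=1$ and $h_i=b$ otherwise.

By (1) and (5), $\prod_ih_i^{\theta_i}$ is a submartingale. Its final value is at most $b^{\theta_{\min}}$ unless all tasks outside $Z$ are solved, in which case it is one. That event therefore has probability at least $\prod_ip_i^{\theta_i}-b^{\theta_{\min}}$.

For $i\in Z$, the submartingale $\log h_i$ gives $-\Pr_\pi[R_i=0]/\beta\ge\log p_i$. A union bound proves the first claim. The second follows from Jensen's inequality, which gives $\mathbb EX_i^{1+\theta_i}\ge1$ and $\mathbb E[X_i\log X_i]\ge0$. ∎

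### B.1 Proof for the Optimal Mixture

**Lemma 2 (The demand suffices).** Let $X\ge\gamma$ take finitely many values and have mean one. Put $W:=1+d(\theta)(X-1)$. Then $\mathbb E[WX^\theta]\ge1$ if $0<\theta\le1$, and $\mathbb E[W\log X]\ge0$ if $\theta=0$.

*Proof.* Let $\theta>0$ and $x=e^{-a}\ne1$ with $a\le\delta$. Since $f$ is convex on $\mathbb R$ (Lemma 3),

$$\frac{\theta}{x^\theta-1}-\frac1{x-1}=\frac{f(a)-f(\theta a)}a=\int_\theta^1f'(at)\,dt\le d(\theta).$$

Multiplying by $(x-1)(x^\theta-1)>0$ gives

$$\big(1+d(\theta)(x-1)\big)(x^\theta-1)\ge\theta(x-1).$$

This also holds at $x=1$. Take expectations and use $\mathbb EW=1$. For $\theta=0$, first divide by $\theta$ and let $\theta\downarrow0$. ∎

*Proof of Theorem 1(a).* At uncontested prefixes, route as in Lemma 1. At contested prefixes, use $w_1=d(0)$, $w_2=d(\alpha_\delta)$, and no other teacher. These weights sum to one by Lemma 3. Independence and Lemma 2 give

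$$\mathbb E_{\pi_w}\log X_1=\mathbb E[(1-w_1+w_1X_1)\log X_1]\ge0,$$

$$\mathbb E_{\pi_w}[X_2^{\alpha_\delta}X_3\cdots X_C]=\mathbb E[(1-w_2+w_2X_2)X_2^{\alpha_\delta}]\ge1.$$

Apply Lemma 1 with $\theta=(0,\alpha_\delta,1,\dots,1)$. ∎

This proof uses only the lower bound $X_i\ge\gamma$. The instance in Appendix C satisfies that bound at all prefixes. Theorem 1 therefore also holds if Assumption 2 is replaced by the requirement $\log X_i\ge-\delta$ everywhere.

### B.2 Proof for Farthest-Teacher Routing

*Proof of Theorem 2.* We verify (5) with all exponents equal to $\theta:=9\delta<1$. At an uncontested prefix, the router acts as in Lemma 1.

At a contested prefix, label the selected teacher $1$ and the other active teacher $2$. Put $a_i:=\log X_i$, $S_i:=\mathbb Ea_i^2$, and $z:=a_1+a_2$. Since $|\theta z|\le2\delta$ and $X_1\ge e^{-\delta}$, Taylor's theorem gives

$$\mathbb E[X_1e^{\theta z}]-1\ge\theta\Big(\mathbb E[X_1z]+\frac\theta2e^{-3\delta}\,\mathbb Ez^2\Big).\tag{6}$$

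We first bound the linear term. The squared Hellinger distance of teacher $i$ is $\frac12\mathbb E(e^{a_i/2}-1)^2$. It lies between $e^{-\delta}S_i/8$ and $e^\delta S_i/8$, so the routing rule implies $S_2\le e^{2\delta}S_1$. Moreover,

$$\mathbb E[X_1a_1]=\mathbb E[a_1e^{a_1}-e^{a_1}+1]=\mathbb E\Big[a_1^2\int_0^1te^{ta_1}dt\Big]\ge\tfrac12e^{-\delta}S_1,$$

$$\mathbb E[X_1a_2]=\operatorname{Cov}(X_1,X_2)-\mathbb E[X_1(e^{a_2}-1-a_2)]\ge-\tfrac12e^{2\delta}S_2.$$

For $\delta\le1/10$, it follows that

$$\mathbb E[X_1z]\ge-\tfrac12(e^{4\delta}-e^{-\delta})S_1\ge-3\delta S_1.$$

For the quadratic term, put $\varepsilon:=e^{2\delta}-1$. Pointwise, $|(X_1-1)(X_2-1)-a_1a_2|\le\varepsilon|a_1a_2|$. Nonnegative covariance and Cauchy–Schwarz give $\mathbb E[a_1a_2]\ge-\varepsilon\sqrt{S_1S_2}$. Hence

$$\mathbb Ez^2\ge S_1+S_2-2\varepsilon\sqrt{S_1S_2}\ge(1-\varepsilon^2)S_1.$$

For $\delta\le1/10$ we have $e^{-3\delta}(1-\varepsilon^2)\ge0.7$. The bracket in (6) is thus at least $(-3+3.15)\delta S_1\ge0$, and Lemma 1 applies. ∎

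### B.3 Helper Lemma

For $n\ge0$, let $D(n):=\sum_{k\ge1}d([k-n])$. The sum is finite because $d(1)=0$.

**Lemma 3 (Properties of the demand).**

1. The function $f$ is convex on $\mathbb R$. The function $d$ is concave and nonnegative, with $d'\le-1/2$ and $1/2<d(0)<1$.
2. Equation (3) has a unique solution in $(0,1)$, and $D(n_\delta)=d(0)+d(\alpha_\delta)=1$.
3. For $\eta\ge0$, $D(n+\eta)\ge D(n)+\eta/2$. In particular, $D(n)\ge n/2$.
4. If $\theta\in[0,1]^r$ and $\sum_j\theta_j=r-n$, then $\sum_jd(\theta_j)\ge D(n)$.

*Proof.* We have $f(t)=t/2+(t/2)\coth(t/2)$ and $(x\coth x)''=2(x\coth x-1)/\sinh^2x>0$. Thus $f$ is strictly convex, with $f'(0)=1/2$ and $f'(\infty)=1$. Part 1 follows from (4).

Equation (3) can be written as $f(\alpha\delta)=2f(\delta)-\delta-1$, which is equivalent to $d(\alpha)=1-d(0)$. Since $d$ is strictly decreasing and $d(1)=0<1-d(0)<d(0)$, part 2 follows.

Part 3 follows from $\sum_k(1-[k-n])=n$ and $d'\le-1/2$.

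For part 4, a concave function on a polytope attains its minimum at a vertex. Every vertex here has at most one fractional coordinate, so it is a permutation of $([k-n])_{k\le r}$. ∎

## C Proof of the Capacity Upper Bound

Appendix C.1 constructs the instance, Appendix C.2 builds a potential for each set of tasks, and Appendix C.3 deduces the bound.

### C.1 The Instance

Set

$$\kappa:=(1+\log(1/p_2))^{-1/2},\qquad\eta:=4C(1+\delta)\kappa,\qquad N:=\lceil1/(\beta\delta)\rceil.$$

Note that $\gamma^N\le b$. Also $\delta<c(1+\delta)$, because $(1+\delta)e^{-\delta}<1$. We will choose a small $q_0>0$ and then a large integer $H_0$. Writing $\bar q:=q_0/b$, we require from the start that

$$\bar q\le\min\{1/2,c\},\qquad\delta+2\bar q\le c(1+\delta).\tag{7}$$

The vocabulary is $\{0,1\}^C$, and the student generates the $C$ bit streams independently. Stream $j$ drives a state $h_j$, which starts at $b+(1-b)p_j$. Whenever its state is not being updated, the stream emits fair bits that are ignored. Write $h^-:=\max\{\gamma h,b\}$.

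**Main phase.** This phase lasts $H_0$ tokens. Task $j$ is *dead* if $h_j=b$ and *running* if $b<h_j<1/2$. Only running tasks are updated. With probability $q_j:=q_0h_j^{-\kappa}\in[q_0,\bar q]$, the task *slips* to $h_j^-$. Otherwise it moves to

$$h_j^+:=\frac{h_j-q_jh_j^-}{1-q_j}<1.$$

Its bit records which move occurred.

**Closing phase.** Each task in turn receives $N$ tokens, during which only that task is updated. From $h\in(b,1)$, it moves to $1$ with probability $(h-h^-)/(1-h^-)$, and to $h^-$ otherwise. Its bit again records the move. The states $b$ and $1$ are absorbing.

Each state ends in $\{b,1\}$, and we let $R_j$ indicate that $h_j$ ends at $1$. Each state is a martingale, so it coincides with the function $h_j$ in (1), and the student's success probabilities are the prescribed $p_j$.

Assumption 1 holds because $X_j$ depends only on bit $j$. The closing phase is uncontested. In the main phase, $\gamma\le X_j\le1/(1-\bar q)\le1/\gamma$, so Assumption 2 holds.

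We say that a policy has *budget* $B$ if its next-token law at every main-phase prefix is a mixture of product laws with the following property. For each product law, there are $w_j\ge0$ with $\sum_jw_j\le B$ such that every running task slips with probability

$$q_j'\ge q_j\max\{1-cw_j,(\gamma/2)^B\}.\tag{8}$$

Teacher $i$ multiplies its own task's slip probability by $h_i^-/h_i\ge1-c$ and leaves the other bits unchanged. Every routed policy therefore has budget $1$.

### C.2 The Potential

For $z>0$, define $\vartheta(z)\in(0,1]$ and $\varphi(z)$ by

$$1-\gamma^{\vartheta(z)}=c\min\{z^\kappa,1\},\qquad\varphi(z):=\exp\int_1^z\vartheta(t)\,\frac{dt}t.\tag{9}$$

The function $\vartheta$ is nondecreasing. It is Lipschitz in $\log z$ with constant at most $c/(\delta\gamma)$. Concavity gives $1-\gamma^\theta\ge c\theta$ on $[0,1]$, so $\vartheta(z)\le z^\kappa$. Consequently,

$$\varphi(z)=z\quad(z\ge1),\qquad e^{-1/\kappa}\le\varphi(z)\le1\quad(z\le1).\tag{10}$$

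Fix $n\ge1$ with $D(n)\ge B$, and put $\nu:=n+\eta$. For a set $A$ of $r>\nu$ tasks, define

$$V(h):=\min_{u>0}\ u^{r-\nu}\prod_{j\in A}\varphi(h_j/u)\tag{11}$$

if no task in $A$ is dead, and $V(h):=0$ otherwise. By (10), the objective diverges as $u\to0$ and as $u\to\infty$, so the minimum exists. Let $v_*:=2^{-r}e^{-r/\kappa}$.

**Lemma 4 (Shape of the potential).** We have $V(h)\le P_\nu(h_A)$. If $0<V(h)<v_*$, then any minimizer satisfies $u<1/2$, and the numbers $\theta_j:=\vartheta(h_j/u)$ sum to $r-\nu$. In that case every task in $A$ with $\theta_j<1$ is running, and at least one such task exists.

*Proof.* Take $u$ to be the $\lceil\nu\rceil$-th smallest entry of $h_A$ and use $\varphi(z)\le\max\{1,z\}$. This gives the first claim.

For $u\ge1/2$, the objective is at least $v_*$ by (10). At a minimizer, differentiating its logarithm in $\log u$ gives $\sum_j\theta_j=r-\nu<r$. Finally, $\theta_j<1$ implies $h_j<u<1/2$. ∎

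**Lemma 5 (No policy can raise the potential).** If $q_0$ is sufficiently small in terms of $C,\delta,\kappa,b$, the following holds for every policy of budget $B$. At each main-phase prefix with $V(h)<v_*$, the next state $h'$ satisfies $\mathbb E_\pi V(h')\le V(h)$.

*Proof.* If $V(h)=0$, it stays zero. Otherwise, take $u$ and $\theta_j$ from Lemma 4, and put $g_j:=1-\gamma^{\theta_j}$. By linearity, we may assume that the next-token law is a single product law satisfying (8).

For $j\in A$, let $\rho_j:=\varphi(h_j'/u)/\varphi(h_j/u)$, except that $\rho_j:=0$ if the task dies. Using the same $u$ in (11) gives $V(h')\le V(h)\prod_j\rho_j$. By independence,

$$\mathbb E_\pi V(h')\le V(h)\exp\sum_{j\in A}(\mathbb E_\pi\rho_j-1).\tag{12}$$

Tasks that are not running have $\rho_j=1$. Consider a running task, and drop its index.

*If it slips and survives*, monotonicity of $\vartheta$ gives $\rho\le\gamma^{\vartheta(\gamma h/u)}$. By (9), $\rho-1\le-\gamma^\kappa g$. This last bound also holds if the task dies.

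*If it does not slip*, then $1\le h^+/h\le1+cq/(1-q)$. The Lipschitz bound on $\vartheta$ gives $0\le\rho-1\le\theta cq+O_\delta(q^2)$.

Equation (4) gives $\theta c=g(1-c\,d(\theta))$. Equation (8) and $\gamma^\kappa\ge1-\kappa\delta$ give $\gamma^\kappa q'\ge q(1-cw-\kappa\delta)$. Combining these bounds,

$$\mathbb E_\pi\rho_j-1\le q_jg_j\big(cw_j-c\,d(\theta_j)+\kappa\delta\big)+O_\delta(\bar q^2).\tag{13}$$

We now use the choice of slip rates. Let $G:=cq_0u^{-\kappa}\ge cq_0$. If $\theta_j<1$, the task is running and

$$q_jg_j=q_0h_j^{-\kappa}\cdot c(h_j/u)^\kappa=G.$$

If $\theta_j=1$, then $d(\theta_j)=0$, and $q_jg_j\le G$ when the task is running. Summing (13) therefore gives

$$\sum_{j\in A}(\mathbb E_\pi\rho_j-1)\le G\Big(cB-c\sum_{j\in A}d(\theta_j)+C\kappa\delta\Big)+O_\delta(C\bar q^2).$$

By Lemma 3, $\sum_jd(\theta_j)\ge D(\nu)\ge B+\eta/2$. Also $c\eta/2\ge2C\kappa\delta$. The right-hand side is thus at most

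$$-cC\kappa\delta\,q_0+O_\delta(Cq_0^2/b^2).$$

This is negative for small $q_0$, uniformly over prefixes, policies, and sets $A$. Substituting into (12) proves the claim. ∎

### C.3 From the Potential to Joint Success

**Proposition 1 (Bound for a given budget).** Suppose $b\le p_1$, $n\ge1$, and $D(n)\ge B$. For suitable $q_0$ and $H_0$, every policy of budget $B$ satisfies $J_A(\pi)\le KP_n(p_A)$ for every $A$.

*Proof.* Choose $q_0$ to satisfy (7) and Lemma 5. A running task dies after at most $N$ consecutive slips. By (8), the probability that some task is still running at time $H_0$ is at most

$$C\Big(1-\big(q_0(\gamma/2)^B\big)^N\Big)^{\lfloor H_0/N\rfloor}.$$

Choose $H_0$ so that this is at most $p_1\cdots p_C$.

Suppose $r=|A|>\nu$, and stop $V$ when it first reaches $[v_*,\infty)$. By Lemma 5, the stopped process is a nonnegative supermartingale during the main phase. Initially $h_j\le2p_j$, so Lemma 4 bounds its starting value by $2^CP_\nu(p_A)$. It therefore reaches $v_*$ by time $H_0$ with probability at most $2^CP_\nu(p_A)/v_*$.

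If all tasks in $A$ are solved, none is dead at time $H_0$. By Lemma 4, either $V\ge v_*$ at that time or some task is still running. Hence

$$J_A(\pi)\le\frac{2^CP_\nu(p_A)}{v_*}+p_1\cdots p_C\le2^{2C+1}e^{C/\kappa}P_\nu(p_A).$$

The final bound is trivial if $r\le\nu$, since then $P_\nu(p_A)=1$.

Passing from $n$ to $\nu$ lowers the exponents in $P_n(p_A)$ by at most $\eta$ in total. Since $n\ge1$, the smallest entry is unaffected, and every other entry is at least $p_2$. Thus $P_\nu(p_A)\le p_2^{-\eta}P_n(p_A)$. Finally,

$$(2C+1)\log2+\frac C\kappa+\eta\log\frac1{p_2}\le\frac{2C+C+4C(1+\delta)}\kappa=\log K.\qquad∎$$

*Proof of Theorem 1(b).* Routed policies have budget $1$, and $D(n_\delta)=1$. Apply Proposition 1. ∎

## D Proofs for Logit-Space Routing

**Theorem 4 (Full version of Theorem 3).** Let $\Lambda\ge1$.

(a) Put $n:=(1+\gamma)\Lambda$ and $\theta_k:=[k-n]$, and define $Z$ and $\theta_{\min}$ as in Lemma 1. Under Assumptions 1 and 2, some policy of the form (2) satisfies

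$$J(\pi)\ge P_n(p)-\beta\sum_{k\in Z}\log(1/p_k)-e^{-\theta_{\min}/\beta}.$$

(b) For all $C,\delta,p,\beta$ with $e^{-1/\beta}\le p_1$, there is an instance satisfying both assumptions in which every policy of the form (2) has $J_A(\pi)\le KP_{2(1+\delta)\Lambda}(p_A)$ for all $A$.

*Proof of (a).* At uncontested prefixes, route as in Lemma 1, which uses weight at most $1\le\Lambda$. At contested prefixes, put $\xi:=1/(1+\gamma)$ and $\lambda_k:=\xi(1-\theta_k)$. These weights sum to $\xi\min\{n,C\}\le\Lambda$. The $X_k$ remain independent under (2), so we can verify (5) one coordinate at a time.

Drop the index, and let $\psi(t):=\log\mathbb EX^t$. The range of $\log X$ has length at most $2\delta$, so $|\psi'''|\le2\delta\psi''$. Hence there is $m\ge0$ with $m\le\psi''\le e^{2\delta}m$ on $[0,1]$.

We have $\int_0^1\psi'=\psi(1)-\psi(0)=0$. For $t\in[0,1]$, the point $\lambda+\theta t$ lies in $[0,1]$ and differs from $t$ by $(1-\theta)(\xi-t)$. Splitting the integral at $t=\xi$ gives

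$$\int_0^1\psi'(\lambda+\theta t)\,dt=\int_0^1\big(\psi'(\lambda+\theta t)-\psi'(t)\big)\,dt\ge\frac{m(1-\theta)}2\big(\xi^2-e^{2\delta}(1-\xi)^2\big)=0.$$

If $\theta>0$, this says that $\mathbb E_\pi X^\theta=e^{\psi(\lambda+\theta)-\psi(\lambda)}\ge1$. If $\theta=0$, it says that $\mathbb E_\pi\log X=\psi'(\lambda)\ge0$. Lemma 1 completes the proof. ∎

*Proof of (b).* On the instance of Appendix C, (2) is a product law. Consider a running task, and put $x_\pm:=h_j^\pm/h_j$. Since $\gamma\le x_-\le x_+\le1/(1-\bar q)$,

$$q_j'=\frac{q_jx_-^{\lambda_j}}{q_jx_-^{\lambda_j}+(1-q_j)x_+^{\lambda_j}}\ge q_j\big(\gamma(1-\bar q)\big)^{\lambda_j}.$$

By (7), the last factor is at least $(\gamma/2)^\Lambda$. It is also at least

$$e^{-\lambda_j(\delta+2\bar q)}\ge1-c(1+\delta)\lambda_j.$$

The policy therefore has budget $B=(1+\delta)\Lambda$. Lemma 3 gives $D(2B)\ge B$, so Proposition 1 applies with $n=2B$. ∎
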